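\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage{algorithm,algorithmic}
\usepackage[title]{appendix}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\bS}{\mathbf{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\pw}{\mathfrak{p}_\wedge}
\newcommand{\vr}{\mathrm{vr}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\ninf}[1]{\|#1\|_\infty}

\begin{document}

\title{A Short Proof of the Sample Complexity of\\ Variance-Reduced Distributionally Robust Q-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
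\maketitle

\begin{abstract}
Wang, Si, Blanchet and Zhou proved that variance-reduced distributionally robust Q-learning estimates the optimal $q$-function of a $\gamma$-discounted robust Markov decision process to accuracy $\epsilon\le1$ from $\tilde O(|\bS||\bA|\pw^{-3}(1-\gamma)^{-4}\epsilon^{-2})$ samples. Here $\pw$ is the minimum support probability, and the bound is uniform over Kullback--Leibler ambiguity sets of radius $\delta<\pw/24$. We give a short, elementary proof for the same algorithm, assumptions and parameters. Its one substantive step shows that moving the center of a small Kullback--Leibler ball moves the worst-case measure at most twice as far in Hilbert's projective metric. The rest is a Chernoff bound and a deterministic scalar recursion. With smaller batches, the same proof replaces $\pw^{-3}$ by $\pw^{-1}$. It also extends to $\chi^2$ ambiguity sets.
\end{abstract}

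\section{Introduction}

A policy trained in a simulator is often used in an environment whose rewards and transitions are somewhat different. Distributionally robust reinforcement learning (DR-RL) guards against this by optimizing the worst case over a ball of models around the simulator. A basic question is how many simulator calls a model-free method needs, and whether that number stays bounded as the radius $\delta$ of the ball tends to zero.

For Kullback--Leibler (KL) balls, Wang, Si, Blanchet and Zhou \cite{WSBZ} answered this question with a robust version of Wainwright's variance-reduced Q-learning \cite{Wvr}. This paper gives a new proof of their main result, \cite[Theorem 2]{WSBZ}. Table \ref{tab} compares the bounds.

\begin{table}[htb]
\centering
\begin{tabular}{lll}
\toprule
Parameters & Sample Complexity & Origin\\
\midrule
Original & $\tilde O(|\bS||\bA|\pw^{-3}(1-\gamma)^{-4}\epsilon^{-2})$ & \cite{WSBZ}; reproved in Theorem \ref{thm:main}(i)\\
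Smaller batches and epochs & $\tilde O(|\bS||\bA|\pw^{-1}(1-\gamma)^{-4}\epsilon^{-2})$ & Theorem \ref{thm:main}(ii)\\
\bottomrule
\end{tabular}
\caption{Bounds for variance-reduced DR Q-learning when $\epsilon\le 1$ and $\delta<\pw/24$.}
\label{tab}
\end{table}

\subsection{Our Motivation}

The empirical robust Bellman operator is nonlinear in the data and hence biased. Variance reduction requires more than a bound on its error: the \emph{difference} of its errors at two $q$-functions must be small relative to the distance between them.

In \cite{WSBZ} this is obtained from a mixed second derivative of the dual optimal value. The Lagrange multiplier is differentiated by the implicit function theorem, its vanishing is treated separately, and four resulting terms are estimated. This gives bias, variance and tail bounds at a fixed $q$-function. These are then fed, conditionally on each epoch, into a stochastic approximation bound and a Bernstein-type inequality for autoregressive processes. The argument fills several appendices, and it is natural to ask how much of it is needed.

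\subsection{Our Contributions}

We replace these steps by two observations.

First, the worst-case measure is an exponential tilt of the center, and its divergence from the center is an integral of variances. Variances change little under a small relative change of measure. Comparing two such integrals shows that the tilting parameter, and with it the worst-case measure, is stable (Lemma \ref{lem:stable}). The radius $\delta$ cancels in the comparison, which explains its absence from the final bound.

Second, this stability holds for all value functions at once. So on a single event, which involves only empirical frequencies, the error of every operator used by the algorithm is globally Lipschitz with a small constant. Convergence on that event is deterministic. No bias estimate, averaging of noise across iterations, or conditioning is needed.

The only probabilistic tool is the Chernoff bound for a binomial variable, and no lemma of \cite{WSBZ} is used. We treat the variance-reduced algorithm only, not the slower algorithm of \cite[Theorem 1]{WSBZ}.

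\subsection{Literature Review}

\textbf{Variance-reduced Q-learning:} Recentering by epochs is due to Wainwright \cite{Wvr}, and the telescoping property of the step size appears in \cite{Wcone}. From \cite{WSBZ} we keep the algorithm and three ideas: bounding the recentered error by a multiple of the current error, interpolating between two value functions to do so, and using a small radius to keep worst-case measures comparable to the center. We know of no other proof of their theorem. The recent papers \cite{WDBZ,JL} quote its bound with the factor $\pw^{-3}$.

\textbf{Model-based DR-RL:} Linear dependence on $\pw^{-1}$, which comes from measuring empirical frequencies in relative error, is known for plug-in estimators \cite{SC,CWS,LWS}. Wang, Deng, Bastian and Zou \cite{WDBZ} obtain sharper model-based bounds over a wider range of radii, using variances under the worst-case kernel. They suggest that their analysis could be adapted to model-free methods. These model-based theorems do not cover the recentered iteration studied here.

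\textbf{Tilting and Hilbert's metric:} It is classical that exponential tilts solve the KL-constrained problem; see \cite{BC,HH}. Hilbert's metric \cite{Bir} is a standard tool in filter stability \cite{AZ,LO}, because it is invariant under a common reweighting of two measures. We borrow that idea. The additional point here is that the two reweightings differ, each being determined by a KL constraint.

\section{Distributionally Robust Reinforcement Learning}

\subsection{Kullback--Leibler Ambiguity Sets}

For a probability measure $\mu$ on a finite set $Y$ and $u:Y\to\mathbb R$, write $\mu[u]=\sum_y\mu(y)u(y)$, and let $\mu_\wedge$ be the smallest positive value of $\mu$. Set $\KL(\xi\|\mu)=\xi[\log(\xi/\mu)]$ if $\xi\ll\mu$, and $+\infty$ otherwise. For a fixed $\delta>0$, define
\begin{equation}\label{eq:rho}
\rho_\mu(u):=\min\{\xi[u]:\ \xi\text{ a probability measure},\ \KL(\xi\|\mu)\le\delta\}.
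\end{equation}
A minimizer is called a \emph{worst-case measure} for $(\mu,u)$. As a minimum of expectations, $\rho_\mu$ is $1$-Lipschitz for $\ninf{\cdot}$, and $\rho_\mu(0)=0$.

\subsection{Population and Empirical Bellman Operators}

Let $\bS$, $\bA$ and $\bR$ be finite sets of states, actions and rewards, and let $\gamma\in(0,1)$. At each $(s,a)$, a simulator provides i.i.d.\ samples from a reward law $\nu_{s,a}$ on $\bR$ and a transition law $p_{s,a}$ on $\bS$. Put
\[
H:=\frac1{1-\gamma},\qquad d:=|\bS||\bA|\max(|\bS|,|\bR|),\qquad
\pw:=\min_{s,a}\min\{(\nu_{s,a})_\wedge,(p_{s,a})_\wedge\}.
\]

\begin{definition}
For $q\in\mathbb R^{\bS\times\bA}$ let $v(q)(s)=\max_a q(s,a)$. The \emph{DR Bellman operator} is
\begin{equation}\label{eq:T}
\cT(q)(s,a):=\rho_{\nu_{s,a}}(\mathrm{id})+\gamma\,\rho_{p_{s,a}}(v(q)).
\end{equation}
An \emph{$n$-sample empirical operator} $\bT$ is obtained by replacing each $\nu_{s,a}$ and $p_{s,a}$ in \eqref{eq:T} by the empirical measure of $n$ i.i.d.\ samples from it.
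\end{definition}

These are the operators of \cite{WSBZ}. They are evaluated there through the duality formula $\rho_\mu(u)=\sup_{\alpha>0}\{-\alpha\log\mu[e^{-u/\alpha}]-\alpha\delta\}$ of \cite[Theorem 1]{HH}, which our analysis does not need.

Since $v$ and $\rho_\mu$ are $1$-Lipschitz, $\cT$ and every $\bT$ are $\gamma$-contractions for $\ninf{\cdot}$. The optimal DR $q$-function $q^*$ is the unique fixed point of $\cT$.

\section{DR Q-Learning with Variance Reduction}

We work under the two assumptions of \cite{WSBZ}.

\begin{assumption}[Small Radius]\label{as:delta}
$\delta<\pw/24$.
\end{assumption}
\begin{assumption}[Bounded Rewards]\label{as:reward}
$\bR\subset[0,1]$.
\end{assumption}

Assumption \ref{as:reward} gives $\ninf{q^*}\le1+\gamma\ninf{q^*}$, so $\ninf{q^*}\le H$.

\subsection{The Algorithm and Its Sample Complexity}

\begin{algorithm}[ht]
\caption{Variance-Reduced DR Q-Learning \cite[Algorithm 2]{WSBZ}}
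\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} positive integers $l_\vr$, $k_\vr$, $n_\vr$ and $m_1,\dots,m_{l_\vr}$. Start from $\hat q_0=0$.
\FOR{$l=1,\dots,l_\vr$}
\STATE Draw an $m_l$-sample empirical operator $\widetilde\bT_l$, and let $q_{l,1}=\hat q_{l-1}$.
\FOR{$k=1,\dots,k_\vr$}
\STATE Draw an $n_\vr$-sample empirical operator $\bT_{l,k+1}$. With $\lambda_k=1/(1+(1-\gamma)k)$, let
\[
q_{l,k+1}=(1-\lambda_k)q_{l,k}+\lambda_k\bigl(\bT_{l,k+1}(q_{l,k})-\bT_{l,k+1}(\hat q_{l-1})+\widetilde\bT_l(\hat q_{l-1})\bigr).
\]
\ENDFOR
\STATE Let $\hat q_l=q_{l,k_\vr+1}$.
\ENDFOR
\RETURN $\hat q_{l_\vr}$
\end{algorithmic}
\end{algorithm}

The analysis of Algorithm \ref{alg} uses just one property of the samples.

\begin{definition}
Let $0<x\le1/2$. A probability measure $\mu'$ is \emph{$x$-accurate} for $\mu$ if $|\mu'(y)-\mu(y)|\le x\mu(y)$ for all $y$. An empirical operator is $x$-accurate if each of its empirical measures is $x$-accurate for the corresponding $\nu_{s,a}$ or $p_{s,a}$.
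\end{definition}

The effect of one epoch is then described by a deterministic inequality.

\begin{proposition}\label{prop:epoch}
Let Assumptions \ref{as:delta} and \ref{as:reward} hold. Suppose that $\ninf{\hat q_{l-1}-q^*}\le b\le H$, that every $\bT_{l,k+1}$ in epoch $l$ is $x$-accurate, and that $\widetilde\bT_l$ is $\tilde x$-accurate. Then
\[
\ninf{\hat q_l-q^*}\le \frac{Hb}{k_\vr}+12Hxb+36H^2\tilde x .
\]
\end{proposition}

Fix $0<\epsilon<H$ and $\eta\in(0,1)$, and let $c_0=3\cdot108^2$. Call the parameters \emph{admissible} if
\begin{equation}\label{eq:adm}
\begin{aligned}
l_\vr&=\lceil\log_2(H/\epsilon)\rceil, & k_\vr&\ge 6H,\\
n_\vr&\ge c_0\frac{H^2}{\pw}\log\frac{8dk_\vr l_\vr}{\eta},\qquad & m_l&\ge c_0\frac{4^lH^2}{\pw}\log\frac{8dl_\vr}{\eta}.
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:path}
Let Assumptions \ref{as:delta} and \ref{as:reward} hold, and let the parameters be admissible. With probability at least $1-\eta$, we have $\ninf{\hat q_l-q^*}\le2^{-l}H$ for all $0\le l\le l_\vr$.
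\end{proposition}

Both propositions are proved in Appendix \ref{app:alg}. The parameters of \cite{WSBZ} consist of the same $l_\vr$ and, for a sufficiently large absolute constant $c_\vr$ and after rounding up,
\begin{equation}\label{eq:orig}
k_\vr=c_\vr H^2\log^2\frac{3dl_\vr H}{\eta},\quad
n_\vr=c_\vr\frac{H^2}{\pw^3}\log^4\frac{3dk_\vr l_\vr}{\eta},\quad
m_l=c_\vr\frac{4^lH^2}{\pw^3}\log^2\frac{3dl_\vr}{\eta}.
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:delta} and \ref{as:reward} hold, and let $0<\epsilon<(1-\gamma)^{-1}$. For any admissible parameters, Algorithm \ref{alg} satisfies $\ninf{\hat q_{l_\vr}-q^*}\le\epsilon$ with probability at least $1-\eta$. Moreover:
\begin{enumerate}
\item[(i)] The parameters \eqref{eq:orig} with an absolute constant $c_\vr\ge2c_0$ are admissible, and their sample count is
\[
\tilde O\left(\frac{|\bS||\bA|}{\pw^3(1-\gamma)^4\min(1,\epsilon^2)}\right).
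\]
\item[(ii)] The smallest admissible integers give the sample count
\[
\tilde O\left(\frac{|\bS||\bA|}{\pw}\left(\frac1{(1-\gamma)^3}+\frac1{(1-\gamma)^4\epsilon^2}\right)\right).
\]
\end{enumerate}
The logarithmic factors hidden in $\tilde O$ do not depend on $\delta$.
\end{theorem}

\begin{proof}
The error bound follows from Proposition \ref{prop:path}, since $2^{-l_\vr}H\le\epsilon$. For $z\ge1$ we have $\log(3z)>1$ and $\log(8z)\le2\log(3z)$, so \eqref{eq:orig} implies \eqref{eq:adm}. The algorithm draws $|\bS||\bA|(l_\vr k_\vr n_\vr+\sum_lm_l)$ samples, and $\sum_{l\le l_\vr}4^l\le\frac{16}{3}(H/\epsilon)^2$. Substituting the two parameter choices gives (i) and (ii).
\end{proof}

Part (i) is \cite[Theorem 2]{WSBZ}.

\subsection{Overview of the Analysis}

Worst-case measures are supergradients of the concave function $\rho_\mu$. If they move by $O(x)$ in $\ell^1$ when $\mu$ is replaced by an $x$-accurate $\mu'$, then $\rho_{\mu'}-\rho_\mu$ is $O(x)$-Lipschitz, and so is $\bT-\cT$. Appendix \ref{app:op} proves this.

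Each inner step of the algorithm is then a $\gamma$-contraction toward $q^*$, plus a perturbation of size $O(xb+H\tilde x)$. The iteration amplifies this perturbation by at most $H$. Taking $x$ to be a small multiple of $1/H$, and $\tilde x$ a small multiple of $b/H^2$, halves the error in each epoch.

\section[Extension: chi-square Ambiguity Sets]{Extension: $\chi^2$ Ambiguity Sets}

Replace $\KL$ in \eqref{eq:rho} by $D_{\chi^2}(\xi\|\mu)=\frac12\mu[(\xi/\mu-1)^2]$, again infinite unless $\xi\ll\mu$. This gives the operators of \cite[Section 5]{WSBZ}.

\begin{theorem}\label{thm:chi}
For $\chi^2$ ambiguity sets, Theorem \ref{thm:main} holds with Assumption \ref{as:delta} replaced by $\delta<\pw/2$. Part (i) also holds with $\pw^2$ in place of $\pw^3$, both in \eqref{eq:orig} and in the sample count.
\end{theorem}

This contains \cite[Theorem 3]{WSBZ}. Only the stability of the worst-case measure has to be checked again, which is done in Appendix \ref{app:chi}. The proof of Theorem \ref{thm:main} does not depend on that appendix.

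\appendix
\appendixpage

\section{The Empirical Bellman Operator: KL Case}\label{app:op}

\subsection{Stability of the Worst-Case Measure}

For probability measures $\mu,\mu'$ with the same support, Hilbert's projective distance is
\[
h(\mu,\mu'):=\max\log(\mu/\mu')-\min\log(\mu/\mu'),
\]
with both extrema taken over the support. It is symmetric. Since both measures have mass one, the maximum is nonnegative and the minimum is nonpositive. Hence $e^{-h}\mu\le\mu'\le e^h\mu$, where $h=h(\mu,\mu')$. From $\var_\mu(u)=\min_c\mu[(u-c)^2]$ and $\|\mu-\mu'\|_1=2\sum_y(\mu(y)-\mu'(y))_+$ we get
\begin{equation}\label{eq:compare}
\var_{\mu'}(u)\le e^h\,\var_\mu(u),\qquad \|\mu-\mu'\|_1\le2(1-e^{-h})\le2h.
\end{equation}

\begin{lemma}\label{lem:stable}
Let $\mu,\mu'$ have the same support, and let $\delta\le\min(\mu_\wedge,\mu'_\wedge)/12$. For every $u$, there are worst-case measures $\xi$ for $(\mu,u)$ and $\xi'$ for $(\mu',u)$ such that
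\[
h(\xi,\xi')\le2h(\mu,\mu').
\]
\end{lemma}

\begin{proof}
Restrict to the common support and write $h=h(\mu,\mu')$. If $u$ is constant, take $\xi=\mu$ and $\xi'=\mu'$. Otherwise we may assume $\min u=0$ and $\max u=1$, since an increasing affine change of $u$ preserves the minimizers.

Define the tilt $\mu_t=\mu e^{-tu}/\mu[e^{-tu}]$, and define $\mu'_t$ likewise. Up to an additive constant, $\log(\mu_t/\mu'_{t'})$ equals $\log(\mu/\mu')-(t-t')u$. Therefore
\begin{equation}\label{eq:tilt}
h(\mu_t,\mu'_{t'})\le h+|t-t'|,\qquad\text{and similarly}\qquad h(\mu_t,\mu)\le|t|.
\end{equation}
Let $K(t)=\KL(\mu_t\|\mu)=-t\mu_t[u]-\log\mu[e^{-tu}]$. Then $K(0)=0$ and $\frac{d}{dt}K(t)=t\,\var_{\mu_t}(u)$, so
\begin{equation}\label{eq:K}
K(t)=t^2\int_0^1 s\,\var_{\mu_{st}}(u)\,ds.
\end{equation}

\emph{Step 1: the worst case is a tilt with parameter below one.}
Since $u$ takes the values $0$ and $1$, we have $\var_\mu(u)\ge\mu_\wedge\min_c\{c^2+(1-c)^2\}=\mu_\wedge/2$. By \eqref{eq:compare} and \eqref{eq:tilt}, $\var_{\mu_s}(u)\ge\mu_\wedge/(2e)$ for $s\in[0,1]$. Thus $K(1)\ge\mu_\wedge/(4e)>\delta$, and $K(\theta)=\delta$ for some $\theta\in(0,1)$. Any $\zeta$ with $\KL(\zeta\|\mu)\le\delta$ satisfies
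\[
0\le\KL(\zeta\|\mu_\theta)=\KL(\zeta\|\mu)-K(\theta)+\theta\bigl(\zeta[u]-\mu_\theta[u]\bigr)\le\theta\bigl(\zeta[u]-\mu_\theta[u]\bigr).
\]
So $\xi=\mu_\theta$ is a worst-case measure. The same argument for $\mu'$ gives $\xi'=\mu'_{\theta'}$, with $\theta'\in(0,1)$ and $\KL(\xi'\|\mu')=\delta$.

\emph{Step 2: the two parameters are close.}
By symmetry, assume $\theta\ge\theta'$. Apply \eqref{eq:K} to both centers, and compare the integrands using \eqref{eq:compare} and \eqref{eq:tilt}:
\[
\frac{\delta}{(\theta')^2}=\int_0^1s\,\var_{\mu'_{s\theta'}}(u)\,ds
\le e^{h+\theta-\theta'}\int_0^1s\,\var_{\mu_{s\theta}}(u)\,ds
=e^{h+\theta-\theta'}\,\frac{\delta}{\theta^2}.
\]
Cancel $\delta$ and take logarithms. Because $\log$ has slope at least one on $(0,1)$,
\[
2(\theta-\theta')\le2(\log\theta-\log\theta')\le h+\theta-\theta'.
\]
Hence $\theta-\theta'\le h$, and \eqref{eq:tilt} gives $h(\xi,\xi')\le2h$.
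\end{proof}

\subsection{The Error of an Accurate Operator}

\begin{proposition}\label{prop:lip}
Let Assumptions \ref{as:delta} and \ref{as:reward} hold, and let $\bT$ be $x$-accurate. For all $q,q'$, the error $\Delta=\bT-\cT$ satisfies
\[
\ninf{\Delta(q)-\Delta(q')}\le12x\ninf{q-q'},\qquad \ninf{\Delta(q)}\le12x(1+\ninf q).
\]
\end{proposition}

\begin{proof}
Let $\mu$ be one of the laws $\nu_{s,a}$, $p_{s,a}$, and let $\mu'$ be its empirical version. As $x\le1/2$, the two have the same support, $\mu'_\wedge\ge\pw/2>12\delta$, and $h(\mu,\mu')\le\log\frac{1+x}{1-x}\le3x$. By Lemma \ref{lem:stable} and \eqref{eq:compare},
\begin{equation}\label{eq:l1}
\text{for every $u$, there are worst-case measures $\xi,\xi'$ with }\|\xi-\xi'\|_1\le12x.
\end{equation}

Fix $u$ and $w$. The function $g(t)=\rho_\mu(u+tw)$ is Lipschitz, hence absolutely continuous. If $\xi$ is a worst-case measure for $(\mu,u+tw)$, then $g(r)\le g(t)+(r-t)\xi[w]$ for all real $r$. So the derivative of $g$ at $t$ equals $\xi[w]$ whenever it exists. The same holds for $\mu'$. Writing $G_\mu=\rho_{\mu'}-\rho_\mu$, we obtain from \eqref{eq:l1} that
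\[
|G_\mu(u+w)-G_\mu(u)|\le\int_0^1\Bigl|\frac{d}{dt}G_\mu(u+tw)\Bigr|\,dt\le12x\ninf w.
\]
Also $G_\mu(0)=0$. Both claims now follow from $\Delta(q)(s,a)=G_{\nu_{s,a}}(\mathrm{id})+\gamma G_{p_{s,a}}(v(q))$, since $v$ is $1$-Lipschitz, $v(0)=0$, and $\ninf{\mathrm{id}}\le1$.
\end{proof}

\section{Analysis of the Algorithm}\label{app:alg}

\subsection{Proof of Proposition \ref{prop:epoch}}

\begin{proof}
Drop the epoch index, and write $\hat q=\hat q_{l-1}$, $\Delta_k=\bT_{k+1}-\cT$ and $\widetilde\Delta=\widetilde\bT-\cT$. Since $\cT(q^*)=q^*$,
\[
\bT_{k+1}(q_k)-\bT_{k+1}(\hat q)+\widetilde\bT(\hat q)-q^*
=\bigl[\bT_{k+1}(q_k)-\bT_{k+1}(q^*)\bigr]+\bigl[\Delta_k(q^*)-\Delta_k(\hat q)\bigr]+\widetilde\Delta(\hat q).
\]
Let $e_k=\ninf{q_k-q^*}$. The first term on the right has norm at most $\gamma e_k$. By Proposition \ref{prop:lip} and $1+\ninf{\hat q}\le3H$, the other two together have norm at most $W:=12xb+36H\tilde x$. With $\lambda_0=1$, the update therefore gives
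\[
e_{k+1}\le\bigl(1-(1-\gamma)\lambda_k\bigr)e_k+\lambda_kW=\frac{\lambda_k}{\lambda_{k-1}}e_k+\lambda_kW.
\]
Dividing by $\lambda_k$ and summing yields $e_{k+1}\le\lambda_k(e_1+kW)$. Now use $e_1\le b$ and $\lambda_k\le H/k$, and take $k=k_\vr$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:path}}

\begin{proof}
A binomial variable $X$ satisfies $P(|X-EX|\ge x\,EX)\le2e^{-x^2EX/3}$ for $0<x<1$ \cite[Corollary 4.6]{MU}. The laws $\nu_{s,a}$ and $p_{s,a}$ have at most $2d$ atoms in total, each of mass at least $\pw$, and points of mass zero are almost surely never sampled. So an $n$-sample operator fails to be $x$-accurate with probability at most $4d\,e^{-n\pw x^2/3}$.

Let $x_l=2^{-l}/(108H)$. By \eqref{eq:adm}, each $\bT_{l,k+1}$ fails to be $x_0$-accurate with probability at most $\eta/(2k_\vr l_\vr)$. Each $\widetilde\bT_l$ fails to be $x_l$-accurate with probability at most $\eta/(2l_\vr)$. With probability at least $1-\eta$, none of these failures occurs.

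On this event we use induction on $l$, starting from $\ninf{\hat q_0-q^*}\le H$. If $\ninf{\hat q_{l-1}-q^*}\le b:=2^{1-l}H$, then Proposition \ref{prop:epoch} with $x=x_0$ and $\tilde x=x_l$ gives
\[
\ninf{\hat q_l-q^*}\le\frac b6+\frac b9+\frac b6\le\frac b2=2^{-l}H.\qedhere
\]
\end{proof}

\section[The Empirical Bellman Operator: chi-square Case]{The Empirical Bellman Operator: $\chi^2$ Case}\label{app:chi}

\begin{proof}[Proof of Theorem \ref{thm:chi}]
The KL divergence and Assumption \ref{as:delta} entered the proof of Theorem \ref{thm:main} only through \eqref{eq:l1}. Also, \eqref{eq:orig} remains admissible with $\pw^2$ in place of $\pw^3$. It therefore suffices to prove \eqref{eq:l1} when $\mu_\wedge\ge\pw>r^2:=2\delta$ and $\mu'$ is $x$-accurate for $\mu$. We use the familiar mean--standard deviation description of the $\chi^2$ worst case; see \cite{ND}.

Work on the common support. If $u$ is constant, the two centers will do. Otherwise let $z$ and $z'$ be $u$ standardized to mean zero and variance one under $\mu$ and $\mu'$, respectively.

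The ball around $\mu$ consists of the measures $\mu(1-rf)$ with $\mu[f]=0$, $\mu[f^2]\le1$ and $rf\le1$. A worst-case measure is one that maximizes $\mu[fz]$. By Cauchy--Schwarz, $f=z$ is the unique maximizer whenever it is feasible. The same statements hold for $\mu'$ and $z'$. Since $z^2\le1/\mu_\wedge<1/r^2$, we have $\xi=\mu(1-rz)$.

Write $z=m+\sigma z'$, where $m=\mu'[z]$ and $\sigma^2=\var_{\mu'}(z)$. Accuracy gives $|m|\le x\mu[|z|]\le x$ and $1-x\le\sigma^2\le1+x$. Hence $\mu'[|z-z'|]\le|m|+|\sigma-1|\le2x$. As $r\le1$,
\begin{equation}\label{eq:chi}
\|\xi-\mu'(1-rz')\|_1\le\|\mu-\mu'\|_1+x\mu[|z|]+\mu'[|z-z'|]\le4x.
\end{equation}
Let $\xi'=\mu'(1-rf)$ be a worst-case measure for $(\mu',u)$. Cauchy--Schwarz applied to the covariance of $z'$ with the indicator of $y$ gives $z'(y)^2\le1/\mu'(y)-1$. There are two cases.

If $x\le\pw/2$, then $\mu'_\wedge\ge\pw(1-\pw/2)\ge\pw/(1+\pw)$. So $(z')^2\le1/\pw$, the function $z'$ is feasible, and $f=z'$.

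If $x>\pw/2$, we use $\mu'_\wedge\ge(1-x)\pw$, which makes $(1-x)z'$ feasible. Thus $\mu'[fz']\ge1-x$ and $\mu'[(f-z')^2]\le2x$. It follows that
\[
\|\xi'-\mu'(1-rz')\|_1=r\mu'[|f-z'|]\le\sqrt{2\pw x}\le2x.
\]

In both cases \eqref{eq:chi} yields $\|\xi-\xi'\|_1\le6x$, which proves \eqref{eq:l1}.
\end{proof}

\end{document}
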